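\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,hyperref}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\Eall}{\cE_{\rm all}}
\newcommand{\edim}{\dim_{\rm EX}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\osc}{\operatorname{osc}}
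\newcommand{\poly}{\mathrm{poly}}
\newcommand{\main}{\textsc{Match\_Exploiters}}
\newcommand{\stage}{\textsc{Compute\_Stage}}
\newcommand{\expl}{\textsc{Exploiter}}

\title{The Exploiter Is Enough: Reducing Multi-Agent RL\\ to Single-Agent RL in Large State Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for multi-agent reinforcement learning (RL) in large state spaces are usually obtained one model at a time, by redesigning a single-agent algorithm. We give a black-box reduction instead. It learns a Nash equilibrium of a two-player zero-sum Markov game, or a coarse correlated equilibrium of a general-sum game, by calling an arbitrary single-agent learner as an \emph{exploiter}. It builds its policies from the policies that the learner returns, with no function class or model class. When the transitions have low rank, the number of calls is polylogarithmic in the target accuracy, so the learner's rate carries over to the game. For a fixed number of players, no structural condition has to be assumed separately. If the single-agent problems obtained by fixing the opponents, restarting, and possibly stopping with an arbitrary terminal reward are polynomially learnable, then so is the game, in samples and in time. We also show that assumptions on the Nash value cannot replace the exploiter: learning a Nash policy can take exponentially many episodes even with a realizable, Bellman-complete class of two functions.
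\end{abstract}

\tableofcontents

\section{Introduction}

Many successful multi-agent systems are assembled from single-agent parts. They freeze the current policies, train an \emph{exploiter} against them by ordinary RL, and use the result to improve the policies \cite{lanctot,alphastar}. The appeal of this design is that any advance in single-agent RL can be plugged in.

Theory has not had the same convenience. Jin, Liu and Yu \cite{jly} proved that an exploiter makes zero-sum Markov games (MGs) learnable with general function approximation. Their exploiter is one particular algorithm, however, and their main player solves a second, computationally inefficient optimization problem over a class of Nash values. Other guarantees for large games are likewise tied to a model and an algorithm \cite{xie,huang,ni,wang,cui}. Meanwhile, single-agent theory keeps finding new tractable models \cite{weisz,poem,fan}. The generic ways of combining best responses, fictitious play and the double oracle method, can take exponentially many iterations \cite{dp,zs}. We therefore ask:
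\begin{center}
\textbf{Can a single-agent RL algorithm be turned, as a black box, into an equilibrium learner with polynomial overhead in samples and time?}
\end{center}
We show that it can, provided that the learner handles restarts and terminal rewards. Our contributions are as follows.
\begin{itemize}
\item We design a reduction, \main, that builds a Markov equilibrium out of approximate best responses. Its cost is governed by an Eluder-type quantity, the \emph{exploiter dimension} (Theorem~\ref{thm:main}). Consider a zero-sum game with horizon $H$, action sets of sizes $A$ and $B$, and transitions of rank $p$. The reduction makes $\tilde\cO(pH^2A^2B^2)$ calls, and the accuracy $\epsilon$ enters this count only through logarithms.
\item We prove that single-agent learnability itself bounds the exploiter dimension (Theorem~\ref{thm:dim}). For a fixed number of players, a family of games is therefore polynomially learnable whenever its single-agent problems are (Corollary~\ref{cor:equiv}). This holds for running time as well as for samples, with no dependence on the number of states or on the size of any class. To our knowledge, it is the first reduction of this kind.
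\item We give a variant whose overhead is polynomial in the number of players (Theorem~\ref{thm:many}).
\item We show that realizability, completeness and low dimension for the Nash value do not suffice to learn a Nash policy (Theorem~\ref{thm:lower}). The additional assumptions on best responses in \cite{jly} thus cannot simply be deleted.
\item As applications, we obtain a polynomial-time algorithm for sparse linear MGs, and polynomial sample complexity for linearly $q^\pi$-realizable MGs without a simulator.
\end{itemize}

The results have three limitations. First, action sets are finite, and the exploiter must respond to general Markov policies, so we do not subsume \cite{jly}. Second, the polynomial overhead is large and we do not claim that it is optimal. Third, we do not know whether terminal rewards can be removed from the hypothesis of Corollary~\ref{cor:equiv}.

\paragraph{Technical Challenges}
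A black-box exploiter returns actions, without values or confidence bounds. In a large state space a state may never be seen twice, so its payoffs cannot be estimated either. We therefore look for a certificate of equilibrium that does not mention payoffs. At each state, we find a mixture of queries under which the law of the joint action is almost unchanged when any one player is replaced by her exploiter. She then gains almost nothing from that replacement, whatever the payoffs are. The remaining difficulty is that an exploiter is accurate only where it was trained, and each new policy may lead somewhere new. We show that a long run of such surprises yields a one-step bandit problem that no learner can solve with few samples.

\subsection{Related Works}

\paragraph{Markov games.} Guarantees with function approximation are known for linear games \cite{xie}, games of low Eluder-type dimension \cite{jly,huang}, and low-rank games \cite{ni}. The algorithms of \cite{wang,cui} avoid an exponential dependence on the number of players. Our outer loop is their policy replay, combined with the backward pass of policy search by dynamic programming \cite{psdp}. The framework of \cite{wang} needs per-state regret bounds and optimistic value estimates from its subroutines, which a black-box learner does not provide. Bounding the equilibrium gap along a correlated behavior policy goes back to \cite{xie,nashvi}.

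\paragraph{Reductions to one agent.} The closest general result is due to Foster, Foster, Golowich and Rakhlin \cite{ffgr}. They give conditions under which the multi-agent decision-estimation coefficient is controlled by single-agent ones. Their result is statistical and is relative to a model class. It does not convert one algorithm into another. Our dimension is an $\ell_1$ variant of the distributional Eluder dimension \cite{russo,be}, and is related to coverability \cite{coverage}.

\paragraph{Best-response oracles.} A polynomial dependence on the number of actions is unavoidable with such oracles \cite{hk}. Goldberg and Marmolejo-Coss\'io \cite{gm} find equilibria of bimatrix games from best responses alone, with polynomially many queries when one player has a constant number of actions. Our stage routine combines the steering step of response-based approachability \cite{bs} with the extraction of a mixture from a run of the ellipsoid method \cite{pr,nor}. Our many-player variant adapts the sampled fictitious play of Li and Tewari \cite{lt} to inexact responses.

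\section{Preliminaries}

We consider an episodic MG with $m\ge2$ players, horizon $H$, a finite but arbitrarily large state space $\cS$, and a fixed initial state $s_1$. Player $i$ has a finite action set $\cA_i$. We write $\cA=\prod_i\cA_i$, $J=|\cA|$ and $A=\max_i|\cA_i|$. At step $h$, the joint action $\ba$ at state $s$ gives player $i$ the reward $r_{i,h}(s,\ba)$, and the next state is drawn from $\Pr_h(\cdot\mid s,\ba)$. Each player's rewards have a fixed sign, and their sum along any sequence of states and actions is at most $1$ in absolute value. The game is zero-sum if $m=2$ and $r_2=-r_1$.

\paragraph{Policy, value function} A \emph{rule} maps states to distributions over actions. A Markov policy $\pi$ consists of rules $\pi_h:\cS\to\Delta_\cA$, which may correlate the players. For a distribution $\sigma$ on $\cA$, the marginal of the players other than $i$ is $\sigma_{-i}$. Functions of actions are extended linearly to distributions. We write $V^\pi_{i,h}$ for the value of player $i$ and $\rho_h^\pi$ for the law of $s_h$ under $\pi$. The set of these laws over all Markov policies is $\cD_h$.

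\paragraph{Best response, equilibrium} Let $V^{\dagger,\pi}_{i,h}$ be the optimal value of player $i$ when the others follow $\pi_{-i}$. With $V^{\dagger,\pi}_{i,H+1}=0$, it satisfies
\[
Q^{\dagger,\pi}_{i,h}=r_{i,h}+\Pr_hV^{\dagger,\pi}_{i,h+1},\qquad
V^{\dagger,\pi}_{i,h}(s)=\max_{a\in\cA_i}Q^{\dagger,\pi}_{i,h}\big(s,a\otimes\pi_{h,-i}(s)\big).
\]
Note that $Q^{\dagger,\pi}_{i,h}$ depends only on the later rules $\pi_{>h}$.

\paragraph{Learning objective} Define $\Gap(\pi)=\max_i[V^{\dagger,\pi}_{i,1}(s_1)-V^\pi_{i,1}(s_1)]$. A policy with gap at most $\epsilon$ is an $\epsilon$-approximate \emph{coarse correlated equilibrium} (CCE). It is an $\epsilon$-approximate \emph{Nash equilibrium} if, in addition, every $\pi_h(s)$ is a product distribution. In a zero-sum game, adding the two players' inequalities shows that the marginals of an $\epsilon$-approximate CCE form a $2\epsilon$-approximate Nash equilibrium.

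\subsection{Single-Agent Problems}

\begin{definition}[Single-agent problems of a game]\label{def:problems}
Choose a player $i$, a step $h$, a start distribution $\rho$ in the convex hull of $\cD_h$, and known Markov rules for the other players. Episodes begin at $s_h\sim\rho$.
\begin{enumerate}
\item In a \emph{best-response problem}, play continues until step $H$ with rewards $r_i$.
\item In a \emph{one-step problem}, play stops after one transition. The only reward is a Bernoulli variable with mean $v(s_{h+1})$, for an arbitrary unknown function $v:\cS\to[0,1]$.
\end{enumerate}
\end{definition}

Both are ordinary Markov decision processes (MDPs). Restarting needs no simulator, since $\rho$ is sampled by drawing a policy and running it for $h-1$ steps. Our algorithm solves only best-response problems. One-step problems appear only in the analysis.

A call $\expl(i,h,\rho,\sigma,\pi_{>h})$ poses the best-response problem in which the others follow $\sigma_{-i}$ at step $h$ and $\pi_{-i}$ afterwards. Its \emph{answer} is a rule $f:\cS\to\Delta_{\cA_i}$ for step $h$. The error of the answer at a state $s$ is
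\[
\err(s)=\max_{a}Q^{\dagger,\pi}_{i,h}\big(s,a\otimes\sigma_{-i}(s)\big)-Q^{\dagger,\pi}_{i,h}\big(s,f(s)\otimes\sigma_{-i}(s)\big)\in[0,1].
\]
Let $\cE$ be a class of nonnegative functions on $\cS$.

\begin{assumption}[$\zeta$-Accuracy]\label{as:acc}
For every call there is $e\in\cE$ such that $\err\le e$ everywhere and $\E_\rho[e]\le\zeta$.
\end{assumption}

The algorithm knows neither $e$ nor $\cE$. The default choice is $\Eall=[0,1]^{\cS}$, for which the assumption says only that $\E_\rho[\err]\le\zeta$. This holds for the first rule $f$ of \emph{any} $\zeta$-optimal policy, because the value of that policy from $s$ is at most $Q^{\dagger,\pi}_{i,h}(s,f(s)\otimes\sigma_{-i}(s))$. Smaller classes describe exploiters that generalize beyond their training distribution.

We call a learner \emph{efficient} if it has two properties. It runs in polynomial time, where evaluating an opponent's rule counts as one step. And the action distribution of its output policy is computable in polynomial time from the current state and the opponents' action distribution at that state.

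\section{Main Results}\label{sec:main}

\subsection{Algorithm}

\main\ (Algorithm~\ref{alg:main}) runs for $K$ rounds. Each round builds a policy backwards from step $H$, with the exploiters restarted from the states that earlier policies visit. The rule for one step is built by \stage\ (Algorithm~\ref{alg:stage}). Put $D=mJ$, and view a vector $M=(M_i)_i\in\R^D$ as the payoff tables of a normal-form game. At each state, \stage\ repeats three operations.
\begin{enumerate}
\item It guesses a game $M^t$ and computes an equilibrium $\sigma^t$ of that game.
\item It asks the exploiters to respond to $\sigma^t$.
\item It records the change $g^t$ that the responses make to the law of the joint action, and uses $g^t$ as a cutting plane for the next guess.
\end{enumerate}
It then finds weights under which the changes cancel. The guesses $M^t$ need not resemble the true payoffs.

\begin{algorithm}[t]
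\caption{\main$(K,T)$}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Initialize} an arbitrary Markov policy $\pi^0$.
\FOR{$k=1,\dots,K$}
\FOR{$h=H,\dots,1$}
\STATE $\pi_h^k\leftarrow\stage(h,\bar\rho_h^k,\pi^k_{>h})$, where $\bar\rho^k_h=\frac1k\sum_{j=0}^{k-1}\rho_h^{\pi^j}$.
\ENDFOR
\ENDFOR
\STATE \textbf{Output} $\pi^1,\dots,\pi^K$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{\stage$(h,\rho,\pi_{>h})$}\label{alg:stage}
\begin{algorithmic}[1]
\STATE Let $\cK^1(s)$ be the ball of radius $2$ around the origin of $\R^D$.
\FOR{$t=1,\dots,T$}
\STATE Let $M^t(s)$ be the center of $\cK^t(s)$.
\STATE Let $\sigma^t(s)$ be a CCE (\textbf{Option I}) or a Nash equilibrium (\textbf{Option II}) of $M^t(s)$.
\STATE $f_i^t\leftarrow\expl(i,h,\rho,\sigma^t,\pi_{>h})$ for each player $i$.
\STATE Let $g^t(s)=(g^t_i(s))_i$, where $g_i^t(s)=f_i^t(s)\otimes\sigma^t_{-i}(s)-\sigma^t(s)$.
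\STATE Let $\cK^{t+1}(s)$ be the ellipsoid update of $\cK^t(s)$ for the cut $\langle M-M^t(s),g^t(s)\rangle\ge0$.
\ENDFOR
\STATE Let $\lambda(s)\in\Delta_{[T]}$ minimize $\max_i\|\sum_t\lambda_tg_i^t(s)\|_1$.
\STATE \textbf{Return} the rule $\sum_t\lambda_t(s)\sigma^t(s)$ (\textbf{Option I}), or the rule $\sigma^{t(s)}(s)$ where $t(s)$ maximizes $\lambda_t(s)$ (\textbf{Option II}).
\end{algorithmic}
\end{algorithm}

\paragraph{Ellipsoid update} If $g^t(s)=0$, the ellipsoid is left unchanged. Otherwise the new ellipsoid contains the indicated half of the old one, and its volume is at most $e^{-1/(5D)}$ times as large. This can be done in polynomial time, with rounding that keeps all numbers of polynomial length \cite[Section 3.2]{gls}.

\paragraph{Computation} Algorithm~\ref{alg:stage} never enumerates states. It makes $mT$ calls in total and stores the answers. All other lines define functions of $s$, with ties broken deterministically. To evaluate one of them at a state, we replay the loop at that state alone. Under Option I, this takes at most $mT$ evaluations of stored answers, $T$ ellipsoid updates and $T+1$ linear programs. Option II must solve normal-form games, and we make no claim about its running time.

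\subsection{Complexity Measure}

The following quantity counts how often an error can be small on all earlier state distributions and large on the next one.

\begin{definition}[Exploiter dimension]\label{def:dim}
For $\beta\in(0,1)$, the \emph{exploiter dimension} $\edim(\cE,\beta)$ is the largest $n$ for which there are a step $h$, distributions $\rho_1,\dots,\rho_n\in\cD_h$ and functions $e_1,\dots,e_n\in\cE$ such that
\begin{equation}\label{eq:dim}
\sum_{j<k}\E_{\rho_j}[e_k]\le\beta/2\quad\text{and}\quad\E_{\rho_k}[e_k]>\beta\qquad\text{for all }k\in[n].
\end{equation}
\end{definition}

For $\cE=\Eall$, this depends on the transitions alone.

\subsection{Theoretical Guarantees}

Fix $\epsilon\in(0,1)$. Let $\eta_T=3\sqrt D\,e^{-T/(5D^2)}$, and let $T$ be the least positive integer with $T\eta_T\le\epsilon/(2H)$. Then $T=\cO(D^2\log(DH/\epsilon))$. Put $\Gamma=1$ under Option I and $\Gamma=T$ under Option II, and set
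\[
\beta=\frac{\epsilon}{2HT\Gamma}.
\]

\begin{theorem}[Guarantee for \main]\label{thm:main}
If Assumption~\ref{as:acc} holds with $\zeta=\beta/(2K)$, then at most $H\cdot\edim(\cE,\beta)$ of the policies $\pi^1,\dots,\pi^K$ have gap larger than $\epsilon$. Under Option II, all of them are product policies.
\end{theorem}

A good policy can be picked from the list by training one more exploiter for each policy and player and comparing average returns. This is the only place where the reduction itself reads rewards.

\begin{corollary}[Sample complexity]\label{cor:sample}
Suppose that $N(\xi,\delta)$ episodes suffice, with probability $1-\delta$, to find a $\xi$-optimal policy in any best-response problem. If $\cE\ne\Eall$, suppose that they also suffice to answer any call with accuracy $\xi$ in the sense of Assumption~\ref{as:acc}. Let $d\ge\edim(\cE,\beta)$ be an integer, $K=Hd+1$ and $C=mK(HT+1)$. Then a policy with gap at most $4\epsilon$ can be found with probability $1-\delta$, using $C$ runs of the learner and
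\[
C\cdot N\Big(\frac{\beta}{2K},\frac{\delta}{2C}\Big)+\cO\Big(\frac{mK}{\epsilon^2}\log\frac{mK}{\delta}\Big)
\]
episodes. Under Option I with an efficient learner, the overhead in time is polynomial.
\end{corollary}

If $d$ is logarithmic in $1/\epsilon$, as it is in low-rank games, then $C$ and $K\epsilon/\beta$ are polylogarithmic in $1/\epsilon$. A single-agent rate of $\epsilon^{-c}$ with $c\ge2$ then gives the rate $\tilde\cO(\epsilon^{-c})$ for the game.

The next theorem shows that a bound on the dimension need not be assumed.

\begin{theorem}[Learnability bounds the dimension]\label{thm:dim}
Suppose that, for all $\xi>0$, every one-step problem can be solved with expected suboptimality at most $\xi$ from $N_1(\xi)\ge1$ episodes. The learner may know everything except $v$. Then, for every $\beta\in(0,1)$, the number $n=\edim(\Eall,\beta)$ satisfies
\[
n\le\frac{256A^2L^2}{\gamma^3}\,N_1\Big(\frac{\gamma}{16L}\Big),\qquad\text{where }L=\Big\lceil\log_2\frac{4n}{\beta}\Big\rceil\text{ and }\gamma=\frac{\beta}{8HmJ}.
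\]
\end{theorem}

The hypothesis concerns one player acting for one step, while the conclusion limits what all players can do together over the whole horizon. Combining it with Corollary~\ref{cor:sample} gives our main conclusion.

\begin{corollary}[Multi-agent RL reduces to single-agent RL]\label{cor:equiv}
Consider any family of MGs with a size parameter $\Lambda\ge H+mJ$. Suppose that some learner finds a $\xi$-optimal policy in each of their single-agent problems, with probability $1-\delta$, from $\poly(\Lambda,1/\xi,\log(1/\delta))$ episodes.
\begin{enumerate}
\item An $\epsilon$-approximate Markov Nash equilibrium of every game in the family can be learned, with probability $1-\delta$, from $\poly(\Lambda,1/\epsilon,\log(1/\delta))$ episodes.
\item If the learner is efficient, an $\epsilon$-approximate Markov CCE can be learned in polynomial time. In zero-sum games, so can an $\epsilon$-approximate Markov Nash equilibrium.
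\end{enumerate}
\end{corollary}

A single-agent problem is a game in which the other players have one action each. For families that contain their own single-agent problems, the converse of the first statement is therefore immediate. The second statement bears on the question of computational efficiency raised in \cite{jly}. Once the problems of Definition~\ref{def:problems} can be solved efficiently, the presence of an opponent creates no further obstacle.

\subsection{Many Players}

Options I and II depend polynomially on the number $J$ of joint actions. The following replacement for \stage\ avoids this, at the price of $\poly(1/\epsilon)$ calls.

\paragraph{Option III} Write $\mathbf f^t(s)=\bigotimes_if_i^t(s)$. In iteration $t\in[T]$, each player $i$ draws fresh independent weights $w_1,\dots,w_{t-1}$, uniform on $[0,2]$. She obtains $f_i^t$ by calling her exploiter against the rule $\sum_{r<t}w_r\mathbf f^r/\sum_{r<t}w_r$. For $t=1$ she uses any fixed rule. Each call is a fresh run that sees only its own input. The routine returns $\frac1T\sum_t\mathbf f^t$.

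\begin{theorem}[Many players]\label{thm:many}
Let $\beta=\epsilon/(2H)$ and $\delta'=\delta\beta/(4mHK^2)$. Choose $T=\tilde\cO(A^4H^2/\epsilon^2)$ so that
\[
8A^2\sqrt{\ln(1+T)/T}+\sqrt{2\ln(1/\delta')/T}\le\beta.
\]
With probability at least $1-\delta$, Algorithm~\ref{alg:main} with Option III has the following property. If all answers satisfy $\E_\rho[\err]\le\beta/(8mTK)$, then at most $H\cdot\edim(\Eall,\beta)$ of its policies have gap larger than $\epsilon$.
\end{theorem}

In games of small exploiter dimension, learning a Markov CCE is thus polynomial in the number of players whenever learning best responses is.

\subsection{Learning without an Exploiter}

For MDPs, realizability, completeness and low Bellman-Eluder dimension suffice to learn an optimal policy \cite{be}. Their direct analogues for zero-sum games concern the Nash value $Q^\star$ and the operator
\[
(\mathcal T_hf)(s,a,b)=r_{1,h}(s,a,b)+\E_{s'\sim\Pr_h(\cdot\mid s,a,b)}\Big[\max_\mu\min_\nu\mu^\top f(s',\cdot,\cdot)\nu\Big].
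\]
The \emph{online Bellman-Eluder dimension} of a class $\cF=\cF_1\times\dots\times\cF_H$ is the Eluder dimension of the residuals $f_h-\mathcal T_hf_{h+1}$, maximized over $h$ \cite{jly}. These analogues give low regret against the opponent one actually faces \cite{jly}. They do not give an unexploitable policy.

\begin{theorem}[Nash values are not enough]\label{thm:lower}
For every $H\ge3$ there are a family of zero-sum MGs with two actions per player and a class $\cF$ with $|\cF|=2$ such that the following hold.
\begin{enumerate}
\item In every game, $Q^\star\in\cF$ and $\mathcal T_h\cF_{h+1}\subseteq\cF_h$. The online Bellman-Eluder dimension is at most $1$, and the transitions have rank at most $2$.
\item Consider any algorithm that controls both players for at most $2^{H-2}/10$ episodes and outputs a policy for the max-player. In some game, with probability at least $2/5$, a best response holds that policy at least $1/4$ below the Nash value.
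\end{enumerate}
\end{theorem}

These games have small exploiter dimension by Proposition~\ref{prop:rank} below. The only thing they lack is a way to learn best responses.

\section{Examples}\label{sec:examples}

Direct bounds on the dimension are much sharper than Theorem~\ref{thm:dim}. We give several, and use them to transfer single-agent results to games with a fixed number of players.

\paragraph{Normal-form games} Take $H=1$ and exact best responses. By Lemma~\ref{lem:stage}, Option II finds an $\epsilon$-approximate Nash equilibrium of an $A\times B$ bimatrix game with $\cO(A^2B^2\log(AB/\epsilon))$ best-response queries and no payoff information. Neither action set needs to have constant size, in contrast with \cite{gm}.

\paragraph{Low-rank MGs} This class contains tabular MGs, linear MGs, MGs with rich observations, and MGs with unknown features.

\begin{proposition}[Low rank $\subset$ Low exploiter dimension]\label{prop:rank}
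Suppose that, for each $h$, the matrix $(\E_\rho[e])_{\rho\in\cD_h,e\in\cE}$ has rank at most $p$ and entries at most $U$. Then $\edim(\cE,\beta)=\cO(p\log(2+pU/\beta))$. In particular, if each $\Pr_h$ has rank at most $p$, then $\edim(\Eall,\beta)=\cO(p\log(2p/\beta))$.
\end{proposition}

With Corollary~\ref{cor:sample}, this gives the count $\tilde\cO(pH^2A^2B^2)$ stated in the introduction.

\paragraph{Coverable and sparse linear MGs} Let $C_{\rm cov}=\max_h\sum_s\max_{\rho\in\cD_h}\rho(s)$ be the state coverability \cite{coverage}.

\begin{proposition}[Coverability $\subset$ Low exploiter dimension]\label{prop:cov}
$\edim(\Eall,\beta)\le2C_{\rm cov}/\beta$.
\end{proposition}

In a sparse linear MG, $\Pr_h(s'\mid s,\ba)=\langle\phi_h(s,\ba),\psi_h(s')\rangle$ for known features $\phi_h\in[-1,1]^p$ and unknown $\psi_h$ with $\sum_{s'}\|\psi_h(s')\|_1\le R$. We take the rewards to be known linear functions with coefficients of $\ell_1$ norm at most $R$. For MDPs of this form, Golowich, Moitra and Rohatgi \cite{poem} find a $\xi$-optimal policy with probability $1-\delta$ from $\poly(R,A,H,1/\xi,\log(p/\delta))$ episodes. Their running time is polynomial in these quantities and $p$, and their policy is greedy for a linear function of the features.

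Averaging the features over the opponents' actions puts every best-response problem in this form. A constant feature shifts negative rewards. Also $C_{\rm cov}\le R$, since $\Pr_h(s'\mid s,\ba)\le\|\psi_h(s')\|_1$. Hence zero-sum sparse linear MGs can be solved in polynomial time from $\poly(R,A,H,1/\epsilon,\log(p/\delta))$ episodes.

\paragraph{Linear best-response values} Here the transitions are unrestricted, and we use a class $\cE$ other than $\Eall$.

\begin{proposition}[Linear values $\subset$ Low exploiter dimension]\label{prop:linear}
Suppose that every $Q^{\dagger,\pi}_{i,h}$ equals $\phi_h^\top\theta$ for some $\|\theta\|_2\le R$, where $\phi_h$ maps into the unit ball of $\R^p$ and is known. Then any call can be answered with accuracy $\zeta\in(0,1)$, with probability $1-\delta$, by solving one best-response problem to accuracy $\zeta^2/(24J)$ and using $\poly(R,J,1/\zeta,\log(1/\delta))$ further episodes. The corresponding class satisfies $\edim(\cE,\beta)=\cO\big(p^2\log(2+pJ(R+1)/(\beta\zeta))\big)$.
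\end{proposition}

The bound is logarithmic in $\zeta=\beta/(2K)$, so some $K=\tilde\cO(Hp^2)$ meets the requirement of Corollary~\ref{cor:sample}.

Call a game \emph{linearly $q^\pi$-realizable} if the action values of all Markov policies have this linear form. No completeness is assumed. Weisz, Gy\"orgy and Szepesv\'ari \cite{weisz} learn a $\xi$-optimal policy in such MDPs, with probability $1-\delta$, from $\poly(p,R,H,1/\xi,\log(1/\delta))$ episodes. The best-response problems of the game are such MDPs, after averaging the features and adding a dummy first step to generate the start distribution. Hence Nash equilibria of linearly $q^\pi$-realizable MGs can be learned from polynomially many episodes.

\section{Conclusion}

A single-agent learner that handles restarts and terminal rewards yields an equilibrium learner, with polynomial overhead in samples and time. The reduction works by matching action distributions, so it needs only policies from its exploiters. Assumptions on the Nash value alone give no such guarantee. It remains open whether restarts or terminal rewards can be dispensed with, and whether the number of calls can be polynomial in both $m$ and $\log(1/\epsilon)$.

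\begin{thebibliography}{99}\small
\bibitem{psdp} J.~A. Bagnell, S.~Kakade, A.~Ng, J.~Schneider. Policy search by dynamic programming. NIPS, 2003.
\bibitem{bs} A.~Bernstein, N.~Shimkin. Response-based approachability with applications to generalized no-regret problems. JMLR, 2015.
\bibitem{cui} Q.~Cui, K.~Zhang, S.~Du. Breaking the curse of multiagents in a large state space: RL in Markov games with independent linear function approximation. COLT, 2023.
\bibitem{dp} C.~Daskalakis, Q.~Pan. A counter-example to Karlin's strong conjecture for fictitious play. FOCS, 2014.
\bibitem{fan} C.~Fan. Computationally efficient reinforcement learning under linear Bellman completeness. arXiv:2612.08768, 2026.
\bibitem{ffgr} D.~J. Foster, D.~P. Foster, N.~Golowich, A.~Rakhlin. On the complexity of multi-agent decision making: From learning in games to partial monitoring. COLT, 2023.
\bibitem{gm} P.~Goldberg, F.~Marmolejo-Coss\'io. Learning convex partitions and computing game-theoretic equilibria from best response queries. WINE, 2018.
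\bibitem{poem} N.~Golowich, A.~Moitra, D.~Rohatgi. Exploring and learning in sparse linear MDPs without computationally intractable oracles. STOC, 2024.
\bibitem{gls} M.~Gr\"otschel, L.~Lov\'asz, A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{hk} E.~Hazan, T.~Koren. The computational power of optimization in online learning. STOC, 2016.
\bibitem{huang} B.~Huang, J.~Lee, Z.~Wang, Z.~Yang. Towards general function approximation in zero-sum Markov games. ICLR, 2022.
\bibitem{be} C.~Jin, Q.~Liu, S.~Miryoosefi. Bellman Eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. NeurIPS, 2021.
\bibitem{jly} C.~Jin, Q.~Liu, T.~Yu. The power of exploiter: Provable multi-agent RL in large state spaces. ICML, 2022.
\bibitem{lanctot} M.~Lanctot et al. A unified game-theoretic approach to multiagent reinforcement learning. NIPS, 2017.
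\bibitem{lt} Z.~Li, A.~Tewari. Sampled fictitious play is Hannan consistent. Games and Economic Behavior, 2018.
\bibitem{nashvi} Q.~Liu, T.~Yu, Y.~Bai, C.~Jin. A sharp analysis of model-based reinforcement learning with self-play. ICML, 2021.
\bibitem{lv} L.~Lov\'asz, S.~Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures \& Algorithms, 2007.
\bibitem{nor} A.~Nemirovski, S.~Onn, U.~Rothblum. Accuracy certificates for computational problems with convex structure. Mathematics of Operations Research, 2010.
\bibitem{ni} C.~Ni, Y.~Song, X.~Zhang, C.~Jin, M.~Wang. Representation learning for general-sum low-rank Markov games. arXiv:2210.16976, 2022.
\bibitem{pr} C.~Papadimitriou, T.~Roughgarden. Computing correlated equilibria in multi-player games. JACM, 2008.
\bibitem{russo} D.~Russo, B.~Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NIPS, 2013.
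\bibitem{sekhari} A.~Sekhari, C.~Dann, M.~Mohri, Y.~Mansour, K.~Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. NeurIPS, 2021.
\bibitem{alphastar} O.~Vinyals et al. Grandmaster level in StarCraft II using multi-agent reinforcement learning. Nature, 2019.
\bibitem{wang} Y.~Wang, Q.~Liu, Y.~Bai, C.~Jin. Breaking the curse of multiagency: Provably efficient decentralized multi-agent RL with function approximation. COLT, 2023.
\bibitem{weisz} G.~Weisz, A.~Gy\"orgy, C.~Szepesv\'ari. Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. NeurIPS, 2023.
\bibitem{xie} Q.~Xie, Y.~Chen, Z.~Wang, Z.~Yang. Learning zero-sum simultaneous-move Markov games using function approximation and correlated equilibrium. COLT, 2020.
\bibitem{coverage} T.~Xie, D.~Foster, Y.~Bai, N.~Jiang, S.~Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.
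\bibitem{zs} B.~H. Zhang, T.~Sandholm. Exponential lower bounds on the double oracle algorithm in zero-sum games. IJCAI, 2024.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:main}}

For a Markov policy $\pi$, define the local gap
\[
\ell^\pi_{i,h}(s)=V^{\dagger,\pi}_{i,h}(s)-Q^{\dagger,\pi}_{i,h}(s,\pi_h(s))\le1.
\]
The Bellman equations give
$(V^{\dagger,\pi}_{i,h}-V^\pi_{i,h})(s)=\ell^\pi_{i,h}(s)+[\Pr_h(V^{\dagger,\pi}_{i,h+1}-V^\pi_{i,h+1})](s,\pi_h(s))$.
Unrolling this identity,
\begin{equation}\label{eq:diff}
V^{\dagger,\pi}_{i,1}(s_1)-V^\pi_{i,1}(s_1)=\sum_{h=1}^H\E_{\rho_h^\pi}[\ell^\pi_{i,h}].
\end{equation}

\subsection{Proof of the Main Guarantee}

The next two lemmas concern one run of \stage. They hold at every state and for arbitrary answers. We fix a state and omit it from the notation.

\begin{lemma}[Matching]\label{lem:match}
The weights $\lambda$ satisfy $\|\sum_t\lambda_tg_i^t\|_1\le\eta_T$ for every $i$.
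\end{lemma}

\begin{proof}
Let $x$ be the point of smallest Euclidean norm in the convex hull of $g^1,\dots,g^T$. We may assume $x\ne0$. Put $u=x/\|x\|_2$. Then $\langle u,g^t\rangle\ge\|x\|_2$ for all $t$, so no $g^t$ is zero. Each $g_i^t$ is a difference of two probability vectors, so $\|g^t\|_2\le\sqrt{2m}$.

Let $\mathcal B$ be the ball around $u$ of radius $\|x\|_2/\sqrt{2m}\le1$. It lies in $\cK^1$, and every $M\in\mathcal B$ satisfies $\langle M,g^t\rangle\ge0$. Under either option, $\sigma^t$ is a CCE of $M^t$, and therefore
\[
\langle M^t,g^t\rangle=\sum_i\big[M_i^t(f_i^t\otimes\sigma^t_{-i})-M_i^t(\sigma^t)\big]\le0.
\]
So no cut removes a point of $\mathcal B$, and $\mathcal B\subseteq\cK^{T+1}$. Comparing volumes gives $(\|x\|_2/\sqrt{2m})^D\le2^De^{-T/(5D)}$. Each block of $x$ thus has $\ell_1$ norm at most $\sqrt J\|x\|_2\le2\sqrt{2D}\,e^{-T/(5D^2)}\le\eta_T$. The minimizing weights do at least as well.
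\end{proof}

\begin{lemma}[Local gap]\label{lem:stage}
Let $\err_i^t$ be the error of the answer $f_i^t$. If $\pi_h$ is the returned rule, then $\ell^\pi_{i,h}\le\epsilon/(2H)+\Gamma\sum_t\err_i^t$.
\end{lemma}

\begin{proof}
All calls for player $i$ share the same function $Q=Q^{\dagger,\pi}_{i,h}$, because they share $\pi_{>h}$. Define $G(\sigma)=\max_aQ(a\otimes\sigma_{-i})-Q(\sigma)$. Then $\ell^\pi_{i,h}=G(\pi_h)$ and $G(\sigma^t)=\err_i^t+\langle Q,g_i^t\rangle$. Since $|Q|\le1$, Lemma~\ref{lem:match} yields
\[
\sum_t\lambda_tG(\sigma^t)\le\eta_T+\sum_t\err_i^t.
\]
Under Option I, the left side is at least $G(\pi_h)$ by convexity. Under Option II, every $\sigma^t$ is a product distribution, so $G(\sigma^t)\ge0$. The largest weight is at least $1/T$, so the left side is at least $G(\pi_h)/T$. In both cases we conclude using $\Gamma\eta_T\le\epsilon/(2H)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
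Suppose that $\Gap(\pi^k)>\epsilon$, and let $i$ attain the gap. Let $e_h^t\in\cE$ be the function that Assumption~\ref{as:acc} provides for her $t$-th call at step $h$ of round $k$. By \eqref{eq:diff} and Lemma~\ref{lem:stage},
\[
\epsilon<\frac\epsilon2+\Gamma\sum_{h,t}\E_{\rho_h^{\pi^k}}[e_h^t].
\]
So some $e=e_h^t$ has $\E_{\rho_h^{\pi^k}}[e]>\beta$. Charge round $k$ to this step $h$. The same function satisfies
\[
\sum_{j<k}\E_{\rho_h^{\pi^j}}[e]=k\,\E_{\bar\rho_h^k}[e]\le K\zeta=\beta/2.
\]
Since $e\ge0$, this bound persists when the sum is restricted to rounds charged to $h$. The rounds charged to any one step therefore form a sequence satisfying \eqref{eq:dim}, and there are at most $\edim(\cE,\beta)$ of them.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sample}]
Algorithm~\ref{alg:main} makes $mKHT$ calls. For each $k$ and $i$, run the learner once more against $\pi^k_{-i}$ from $s_1$. Use accuracy $\beta/(2K)\le\epsilon$ and failure probability $\delta/(2C)$ in all $C$ runs. Estimate player $i$'s value under her new response and under $\pi^k$, each to within $\epsilon/2$. By Hoeffding's inequality, the stated number of episodes makes all estimates accurate with probability $1-\delta/2$.

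Suppose that nothing fails. The estimated gap of $\pi^k$ then lies between $\Gap(\pi^k)-2\epsilon$ and $\Gap(\pi^k)+\epsilon$. By Theorem~\ref{thm:main}, some policy has gap at most $\epsilon$. So the policy with the smallest estimate has gap at most $4\epsilon$.

With an efficient learner, evaluating a rule at $s$ evaluates each answer from its own stage at most once, and only at $s$. It does not involve rules of other steps or rounds. The overhead in time is therefore polynomial.
\end{proof}

\subsection{Proof of the Dimension Bound}

We first turn a long sequence into many reachable sets with little overlap.

\begin{lemma}\label{lem:sets}
Suppose that \eqref{eq:dim} holds with $e_k\in\Eall$, and let $L=\lceil\log_2(4n/\beta)\rceil$. Then there are sets $S_1,\dots,S_n\subseteq\cS$ such that $\rho_k(S_k)\ge\beta/4$ and each state lies in at most $L$ of them.
\end{lemma}

\begin{proof}
Let $\tau_k=\sum_{j\le k}\rho_j$ and $U_k=\{s:\rho_k(s)>\tau_{k-1}(s)\}$. Then
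\[
\beta<\E_{\rho_k}[e_k]\le\rho_k(U_k)+\sum_s\tau_{k-1}(s)e_k(s)\le\rho_k(U_k)+\beta/2.
\]
Let $S_k$ consist of the states of $U_k$ that lie in fewer than $L$ of the sets $U_j$ with $j>k$. A state is kept only in the last $L$ sets that contain it. On $U_j$ we have $\tau_j\ge2\tau_{j-1}$. Hence every $s\in U_k\setminus S_k$ satisfies $\tau_n(s)\ge2^L\rho_k(s)$. Summing over these states gives $\rho_k(U_k\setminus S_k)\le n2^{-L}\le\beta/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
The dimension is finite by Proposition~\ref{prop:cov}. Take a sequence of length $n$ at step $h$, with $\rho_k=\rho_h^{\pi^k}$, and take the sets of Lemma~\ref{lem:sets}. We may assume $n\ge8L/\beta$, since otherwise the bound is immediate. Write $\osc$ for the maximum of a function minus its minimum.

\emph{Step 1: one player's action at one step affects many sets.}
For $l\le h$, let $v_{k,l}(s)$ be the probability that $s_h\in S_k$ when all players act uniformly at random from $s_l=s$. Then $\sum_kv_{k,l}\le L$ pointwise. For $l<h$, the number $v_{k,l}(s)$ is the average of $[\Pr_lv_{k,l+1}](s,\cdot)$. Telescoping along $\pi^k$ therefore gives
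\[
\rho_k(S_k)-v_{k,1}(s_1)\le\sum_{l<h}\E_{s\sim\rho_l^{\pi^k}}\big[\osc\,[\Pr_lv_{k,l+1}](s,\cdot)\big].
\]
Summed over $k$, the left side is at least $n\beta/4-L\ge n\beta/8$. Any two joint actions are connected by changing each coordinate at most once. So the oscillation over $\ba$ is at most the sum, over all pairs $(i,\ba_{-i})$, of the oscillation over $a_i$. There are at most $HmJ$ triples $(l,i,\ba_{-i})$. Hence one of them satisfies
\[
\sum_k\omega_k\ge\gamma n,\qquad\text{where }q_k(s,a)=[\Pr_lv_{k,l+1}](s,a,\ba_{-i})\text{ and }\omega_k=\E_{s\sim\rho_l^{\pi^k}}[\osc q_k(s,\cdot)].
\]

\emph{Step 2: a random one-step problem.}
Let $\rho=\frac1n\sum_k\rho_l^{\pi^k}$ and $c_k=\E_\rho[\max_aq_k(s,a)]$. Then $\sum_kc_k\le AL$. Let $I=\{k:c_k\le2AL/(\gamma n)\}$. At most $\gamma n/2$ indices lie outside $I$, and $\omega_k\le1$. Thus
\begin{equation}\label{eq:spread}
\sum_{k\in I}\omega_k\ge\frac{\gamma n}2,\qquad\sum_{k\in I}c_k^2\le\frac{2A^2L^2}{\gamma n}.
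\end{equation}
Draw independent uniform signs $(\chi_k)_{k\in I}$. Consider the one-step problem for player $i$ at step $l$, with start distribution $\rho$, opponents fixed to $\ba_{-i}$, and
\[
v=\frac12+\frac1{2L}\sum_{k\in I}\chi_kv_{k,l+1}\in[0,1].
\]
Its mean reward is $\frac12+X(s,a)/(2L)$, where $X=\sum_{k\in I}\chi_kq_k$. By Jensen's inequality, $\E_\chi\max_aX(s,a)\ge0$. Applying Jensen's inequality to all signs other than $\chi_k$ also gives $\E_\chi\max_aX(s,a)\ge\frac12\osc q_k(s,\cdot)$ for each $k\in I$. We use the latter bound on the $k$-th component of $\rho$ when $k\in I$, and the former otherwise. By \eqref{eq:spread},
\begin{equation}\label{eq:opt}
\E_\chi\E_\rho\big[\max_aX(s,a)\big]\ge\gamma/4.
\end{equation}

\emph{Step 3: few episodes reveal few signs.}
Run the learner with $\xi=\gamma/(16L)$ for $N=N_1(\xi)$ episodes. Let $W$ comprise its random seed and its observations. Let $f$ be its output rule, and put $\bar\chi_k=\E[\chi_k\mid W]$. Given the past, only the $N$ reward bits have a law that depends on $\chi$. So the mutual information satisfies $\mathrm I(\chi;W)\le N\ln2$. By Pinsker's inequality and the independence of the signs,
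\[
\sum_{k\in I}\E[\bar\chi_k^2]\le2\sum_{k\in I}\mathrm I(\chi_k;W)\le2\,\mathrm I(\chi;W)\le2N.
\]
Since $f$ is a function of $W$, the Cauchy--Schwarz inequality and \eqref{eq:spread} give
\[
\E\,\E_\rho[X(s,f(s))]=\sum_{k\in I}\E\big[\bar\chi_k\,\E_\rho[q_k(s,f(s))]\big]\le\sum_{k\in I}c_k\E|\bar\chi_k|\le2AL\sqrt{\frac{N}{\gamma n}}.
\]
By \eqref{eq:opt} and the learner's guarantee, the left side is at least $\gamma/4-2L\xi=\gamma/8$. Rearranging proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:equiv}]
Running the learner with accuracy and failure probability $\xi/2$ gives expected suboptimality at most $\xi$. So we may take $N_1(\xi)=\poly(\Lambda,1/\xi)$. Under both options, $1/\beta\le\poly(\Lambda,1/\epsilon)$. Theorem~\ref{thm:dim} now gives $n\le\poly(\Lambda,1/\epsilon,\log n)$, which bounds $n$ by an explicit polynomial in $\Lambda$ and $1/\epsilon$. Apply Corollary~\ref{cor:sample} with $\cE=\Eall$ and accuracy $\epsilon/8$. Option II gives the first statement and Option I gives the second.
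\end{proof}

\subsection{Proof of the Many-Player Guarantee}

\begin{lemma}\label{lem:sfp}
Fix the inputs of one run of Option III, a state $s$ and a player $i$. With probability at least $1-\delta'$, the returned rule satisfies $\ell^\pi_{i,h}(s)\le\beta+2\sum_t\err_i^t(s)$.
\end{lemma}

\begin{proof}
We omit $s$. Let $u_t(a)=Q^{\dagger,\pi}_{i,h}(a\otimes\mathbf f^t_{-i})$. After adding a constant, we may assume $u_t\in[0,1]^{\cA_i}$. We must bound
\[
T\ell^\pi_{i,h}=\max_a\sum_tu_t(a)-\sum_tu_t(f_i^t).\]
Let $Z_t=\sum_{r<t}w_ru_r$, with the weights that player $i$ draws in iteration $t$. Let $a_t$ maximize $Z_t$, and define
\[
R_t=\max\big\{|u_t(a)-u_t(a')|:\ |Z_t(a)-Z_t(a')|\le2\big\},\qquad Y_t=u_t(a_t)-R_t\in[-1,1].
\]
The weights sum to at most $2T$, so $Z_t(a_t)-Z_t(f_i^t)\le2T\,\err_i^t$. By Markov's inequality, $f_i^t$ puts mass at most $2T\,\err_i^t$ on actions with $Z_t(a)<Z_t(a_t)-1$. Therefore
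\begin{equation}\label{eq:Y}
u_t(f_i^t)\ge Y_t-2T\,\err_i^t.
\end{equation}

Let $\cG_t$ be generated by all earlier iterations, together with the other players' weights and answers in iteration $t$. It determines $u_1,\dots,u_t$ and is independent of player $i$'s current weights. Define $\Phi_t=\E_w\max_a\sum_{r\le t}w_ru_r(a)$, where the expectation is over independent uniform weights only. Jensen's inequality gives $\Phi_T\ge\max_a\sum_tu_t(a)$.

For $w_t\in[0,2]$, any maximizer $a$ of $Z_t+w_tu_t$ has $Z_t(a_t)-Z_t(a)\le2$. The maximum is thus at most $Z_t(a_t)+w_t(u_t(a_t)+R_t)$. Since $\E[w_t]=1$,
\begin{equation}\label{eq:Phi}
\Phi_t-\Phi_{t-1}\le\E[Y_t\mid\cG_t]+2\,\E[R_t\mid\cG_t].
\end{equation}

To bound the last term, fix a pair $a\ne a'$. Put $z_r=u_r(a)-u_r(a')$ and $b_t=\sum_{r\le t}z_r^2$. Given $\cG_t$, the variable $Z_t(a)-Z_t(a')$ is log-concave with variance $b_{t-1}/3$. A log-concave density on $\R$ is at most the reciprocal of its standard deviation \cite[Lemma 5.5]{lv}. Hence this variable lies in $[-2,2]$ with probability at most
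\[
\min\big\{1,7/\sqrt{b_{t-1}}\big\}\le\sqrt{51/(1+b_t)}.
\]
We have $\sum_tz_t^2/(1+b_t)\le\ln(1+T)$. By Cauchy--Schwarz, the pair therefore contributes at most $\sqrt{51T\ln(1+T)}$ to $\sum_t\E[R_t\mid\cG_t]$. There are at most $A^2/2$ pairs.

Finally, Azuma's inequality gives $\sum_t\E[Y_t\mid\cG_t]\le\sum_tY_t+\sqrt{2T\ln(1/\delta')}$ with probability $1-\delta'$. Summing \eqref{eq:Phi} and applying \eqref{eq:Y}, we obtain
\[
T\ell^\pi_{i,h}\le8A^2\sqrt{T\ln(1+T)}+\sqrt{2T\ln(1/\delta')}+2T\sum_t\err_i^t.
\]
The choice of $T$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Let $B_h^k$ be the set of states at which the bound of Lemma~\ref{lem:sfp} fails for some player, at step $h$ of round $k$. The distribution $\bar\rho_h^k$ is fixed before this stage begins, so $\E[\bar\rho_h^k(B_h^k)]\le m\delta'$. By Markov's inequality and a union bound, with probability $1-\delta$ we have $\bar\rho^k_h(B^k_h)\le\beta/(4K)$ for all $k$ and $h$.

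Using the errors of that stage, define
\[
e_h^k=\min\Big\{1,\ \mathbf 1_{B_h^k}+2\sum_{i,t}\err_i^t\Big\}\in\Eall.
\]
Then $\ell^{\pi^k}_{i,h}\le\beta+e^k_h$ everywhere. If the answers are accurate, then also $\E_{\bar\rho^k_h}[e^k_h]\le\beta/(2K)$. When $\Gap(\pi^k)>\epsilon=2H\beta$, identity \eqref{eq:diff} gives a step $h$ with $\E_{\rho_h^{\pi^k}}[e_h^k]>\beta$. We conclude by charging rounds to steps, as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of the Lower Bound}

The construction uses a combination lock with rich observations, a device familiar from single-agent lower bounds such as \cite{sekhari}. Here the min-player holds the key, and the lock leads to a fair game. The Nash value therefore carries no information about the key.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The games.} The max-player picks $a\in\{0,1\}$ and the min-player picks $b\in\{0,1\}$. Let $N=5H4^H$. At each step $2\le h\le H-1$ there are $4N$ latent states. Of these, $N$ are live with key $0$, $N$ are live with key $1$, and $2N$ are dead. The observed state is the label of the latent state under an unknown bijection to $[4N]$, with one bijection for each step.

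From $s_1$, play moves to a uniformly random live state. From a live state at which $b$ equals the key, it moves to a uniformly random live state. In all other cases it moves to a uniformly random dead state. At step $H$ there is a single live state $s_{\rm live}$ and a single dead state. The only reward is paid at step $H$. For an unknown $\theta\in\{-1,1\}$, it equals
\[
r^\theta(s,a,b)=\tfrac12+\tfrac\theta2(a-b)\,\mathbf 1\{s=s_{\rm live}\}.
\]

\emph{Structure.} Let $\cF_H=\{r^{+1},r^{-1}\}$. For $h<H$, let $\cF_h$ contain only the constant $1/2$. Both members of $\cF_H$ have minimax value $1/2$ at every state, which gives realizability and completeness. The only nonzero residual is $r^{-\theta}-r^\theta$. It takes values in $\{0,\pm1\}$, so the Eluder dimension is at most $1$. Each step has at most two distinct next-state distributions, so the rank is at most $2$.

\emph{The lock is rarely opened.} Choose the bijections and $\theta$ uniformly at random, and let $n\le2^{H-2}/10$ be the number of episodes. We generate each bijection by ordering the labels at random and giving the $j$-th label to the $j$-th distinct latent state visited. Compare this with an ideal process that has the same latent dynamics, but in which episode $j$ always displays the $j$-th labels and always displays the dead outcome at step $H$.

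In the ideal process, the algorithm's actions are independent of the keys. So each episode stays live with probability $2^{-(H-2)}$. Some latent state at a step between $2$ and $H-1$ is repeated with probability at most $Hn^2/(2N)\le1/10$. The two processes agree until one of these two events occurs. Hence, with probability at least $4/5$, the algorithm never sees $s_{\rm live}$. Its whole run is then the same for both values of $\theta$.

\emph{The output is exploitable.} Fix such a run and the bijections. Let $x$ be the probability that the output policy plays $a=1$ at $s_{\rm live}$ when the min-player has played every key. The policy may depend on the history. If $\theta=1$, the min-player can finish with $b=1$ and hold the value to $\frac12-\frac{1-x}2$. If $\theta=-1$, she can finish with $b=0$ and hold it to $\frac12-\frac x2$. One of these values is at most $1/4$, while the Nash value is $1/2$. The average failure probability over the family is therefore at least $2/5$.
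\end{proof}

\section{Proofs for Section~\ref{sec:examples}}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
This is the standard elliptical potential argument. Take a sequence satisfying \eqref{eq:dim}. Among the rows of the matrix $(\E_{\rho_j}[e_k])_{j,k}$, choose a basis of the row space with maximum volume. By Cramer's rule, every row is a combination of the basis rows with coefficients in $[-1,1]$. Hence $\E_{\rho_j}[e_k]=\langle x_j,y_k\rangle$ with $x_j\in[-1,1]^p$ and $y_k\in[0,U]^p$.

Let $\kappa=\beta^2/(4pU^2)$ and $\Sigma_k=\kappa\mathrm I+\sum_{j<k}x_jx_j^\top$. Then $\|y_k\|^2_{\Sigma_k}\le\beta^2/2$ and $\langle x_k,y_k\rangle>\beta$, so $\|x_k\|^2_{\Sigma_k^{-1}}\ge2$. Therefore
\[
3^n\le\det\Sigma_{n+1}/\det\Sigma_1\le(1+n/\kappa)^p,
\]
which gives the bound. For the last claim, $\cD_1$ is a singleton and $\cD_{h+1}$ lies in the row space of $\Pr_h$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cov}]
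By \eqref{eq:dim} and $e_k\in[0,1]$,
\[
\frac\beta2<\sum_s\Big(\rho_k(s)-\sum_{j<k}\rho_j(s)\Big)e_k(s)\le\sum_s\Big(\max_{j\le k}\rho_j(s)-\max_{j<k}\rho_j(s)\Big),
\]
where an empty maximum is $0$. Summing over $k$ gives $n\beta/2\le C_{\rm cov}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Let $\xi=\zeta^2/(24J)$ and write $Q^{\dagger,\pi}_{i,h}=\phi_h^\top\theta$. Draw $s\sim\rho$ and a uniform $\ba$, and let $\|\cdot\|$ denote the $L_2$ norm under this law. The law of the next state lies in the convex hull of $\cD_{h+1}$. Solve the best-response problem from that distribution to accuracy $\xi$; if $h=H$, there is nothing to solve.

The return obtained by playing $\ba$ and then following the learned policy has conditional mean $\phi_h^\top\theta-b$, where $b\in[0,1]$ and $\E[b]\le\xi$. Thus $\|b\|^2\le\xi$. Fit these returns by least squares over the ball of radius $R$. With $\poly(R,1/\xi,\log(1/\delta))$ samples, the solution $\hat\theta$ has risk at most $\xi$ above that of $\theta$, with probability $1-\delta$. Then $\|\phi_h^\top(\hat\theta-\theta)+b\|^2\le2\xi$, and so $\|\phi_h^\top(\hat\theta-\theta)\|^2\le6\xi$.

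Answer with the best response to $\sigma_{-i}(s)$ under $\phi_h^\top\hat\theta$. At every state,
\[
\err(s)\le2\max_\ba\big|\phi_h(s,\ba)^\top(\hat\theta-\theta)\big|\le e(s):=\frac\zeta2+\frac2\zeta\sum_\ba\big(\phi_h(s,\ba)^\top(\hat\theta-\theta)\big)^2.
\]
Moreover, $\E_\rho[e]\le\zeta/2+12J\xi/\zeta=\zeta$. We may assume that states record their step, so that a single feature map serves all steps. Let $\cE$ consist of all functions of the above form. They lie in a linear space of dimension at most $p^2+1$ and are bounded by $1+8JR^2/\zeta$. Proposition~\ref{prop:rank} completes the proof.
\end{proof}

\end{document}
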